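# The Exact Oracle Risk and Sample Size of Slice-Structured Tensor-on-Tensor Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study tensor-on-tensor regression with $q$ responses and $m$ coefficient slices of size $d\times q$, at most $s$ of which are nonzero. We assume an i.i.d. standard Gaussian design, Gaussian noise of known level, a known bound on the coefficient norm, and $n\ge d/2$ samples. We also assume that the slices are tall: $d\gtrsim(q+sd/n)^3$, up to powers of $1/\varepsilon$ and of logarithms of the dimensions and the signal-to-noise ratio. We show that one $q\times q$ fixed-point equation determines the minimax risk over the tensors whose slice Gram matrices obey any given upper bounds. A single polynomial-time estimator attains this risk without knowing the bounds. The match is exact up to factors $1+O(\varepsilon)$ in risk and sample size, and an additive $O(\varepsilon)$ fraction of the parametric risk. Consequently, the estimator matches the oracle that knows the row space of every slice, with no minimum signal, incoherence or restricted strong convexity condition. Stable recovery has a sharp sample-size threshold, given by a subspace density of the row spaces. Finally, we exhibit a family whose threshold is $md/q$, on which every data-independent convex regularizer needs $(1-\varepsilon)md$ samples, essentially as many as unregularized least squares.

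## 1 INTRODUCTION

Tensor-on-tensor regression predicts one array from another through a coefficient tensor (Lock, 2018). That tensor usually has far more entries than there are samples, so it must be assumed to have structure. Two standard assumptions are that most of its slices vanish and that each slice has low rank. The same model is known as multi-view reduced-rank regression (Li et al., 2019).

Convex penalties for these structures were analyzed by Raskutti et al. (2019) and Li et al. (2019). Anonymous (2025), the starting point of this work, replaces them by the SCAD and MCP penalties (Fan and Li, 2001; Zhang, 2010). The aim is to do as well as an oracle that knows the structure, and hence better than convex methods. That analysis assumes strong convexity of the loss and a minimum signal strength.

Such curvature conditions exclude the regime in which a tensor response helps most. Each sample gives $q$ equations, so one hopes to estimate $s$ rank-one slices of height $d$ from about $sd/q$ samples. But curvature along all tensors with $s$ rank-one slices forces $n\ge sd$, because those slices may share one response direction. This leaves three questions. How many samples does the oracle need? Can an efficient estimator match it there? Is non-convexity necessary?

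We answer all three for Gaussian designs with tall slices (Assumptions 1 and 2).

- We identify the minimax risk with its leading constant, up to a small additive term, and attain it adaptively in polynomial time (Theorems 1 and 2).
- With $(1+O(\varepsilon))n$ samples, the estimator has at most $1+O(\varepsilon)$ times the risk of the oracle with $n$ samples, however weak the slices are (Corollary 1).
- The threshold for stable recovery is $n=d\psi$, where $\psi$ measures how densely the row spaces of the slices can crowd into one subspace (Corollary 2).
- On a family where this threshold saves a factor $q$ over least squares, no data-independent convex regularizer saves even a constant factor (Theorem 3).

Exact minimax constants go back to Pinsker (1980), and Matsuda (2024) treats a multivariate sequence model. In regression, Dicker (2016) settles the case $m=q=1$, and Ignatiadis and Lolas (2020) analyze group ridge regression with $q=1$. Our fixed-point equation is of operator-valued Marchenko–Pastur type (Rashidi Far et al., 2008). For fixed $m,q$ and a known Gaussian prior, it is also the state evolution of message passing (Javanmard and Montanari, 2013; Çakmak et al., 2023). Here the coefficients are fixed and unknown, $m$ and $q$ may grow, and the signal-to-noise ratio may be as large as $\exp(d^c)$. One round of moment estimation is then far too inaccurate to tune the estimator.

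Sample savings from multiple responses are known for the group Lasso (Obozinski et al., 2011). An algebraic decoder handles the analogue of linearly independent row spaces in coding theory (Jerkovits et al., 2023). Davies and Eldar (2012) and Petrosyan et al. (2018) showed that mixed norms, and then continuous regularizers, cannot exploit rank in uniform joint sparse recovery. Theorem 3 builds on their idea of perturbing a rank-one signal. The density $\psi$ is a subspace condition of the kind found in Brascamp–Lieb theory (Bennett et al., 2008). When the row spaces are in isotropic position, the matching spectral edge appears in Haagerup and Thorbjørnsen (1999).

**Notations.** The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We write $P_V$ for the orthogonal projection onto $V$, $M^\dagger$ for the pseudoinverse, and $M_+$ for the positive part of a symmetric matrix. The *parallel sum* of $P\succeq0$ and $S\succ0$ is
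$$P:S=S-S(P+S)^{-1}S,$$
which equals $(P^{-1}+S^{-1})^{-1}$ when $P\succ0$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2 PROBLEM FORMULATION

### 2.1 Tensor Regression Model

Single out one predictor mode, of size $d$. Merge the other predictor modes into an index $l\le m$, and merge the response modes into one of size $q$. With $p=md$, the $n$ samples satisfy
$$Y=XA+E=\sum_{l=1}^mX_lA_l+E. \tag{1}$$
Here $X=[X_1,\dots,X_m]\in\mathbb R^{n\times p}$, and $A\in\mathbb R^{p\times q}$ stacks the slices $A_l\in\mathbb R^{d\times q}$. Put
$$\Theta_l=A_l^\top A_l,\qquad V_l=\operatorname{range}\Theta_l,\qquad r=\sum_l\dim V_l.$$
Slice-wise sparsity says that most $\Theta_l$ vanish, and slice-wise low-rankness says that they have low rank. For $q=1$ the former is fiber-wise sparsity.

### 2.2 Proposed Estimators

For $q\times q$ matrices $\hat\Theta_l\succeq0$ and $\hat\Psi\succ0$, define
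$$\operatorname{Ridge}(\hat\Theta,\hat\Psi)=\arg\min_B\ \|(Y-XB)\hat\Psi^{-1/2}\|_F^2+d\sum_l\operatorname{tr}(B_l\hat\Theta_l^\dagger B_l^\top), \tag{2}$$
where the rows of $B_l$ are confined to the range of $\hat\Theta_l$. This is multivariate ridge regression (Brown and Zidek, 1980) with one penalty matrix per slice.

Our estimator $\hat A$ solves (2) repeatedly and learns the weights as it proceeds. Reweighting of this kind is a standard way to minimize the non-convex log-determinant penalty (Mohan and Fazel, 2012). We debias the weights on held-out samples and also learn the metric on the responses. The details are in Section 4.

## 3 MAIN THEORY

### 3.1 Technical Assumptions

**Assumption 1 (Sampling).** The entries of $X$ are i.i.d. $N(0,1)$. The entries of $E$ are i.i.d. $N(0,\eta^2)$ and independent of $X$. The level $\eta>0$ and a bound $D\ge\|A\|_F$ are known.

Let $A$ have at most $s$ nonzero slices, where $1\le s\le m$, and set
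$$\alpha=sd/n,\qquad \ell=\log\big(mdqn(2+D/\eta)\big).$$

**Assumption 2 (Tall slices).** We have $0<\varepsilon\le\varepsilon_0$, $n\ge d/2$ and
$$d\ge C_0(q+\alpha)^3\ell^5\varepsilon^{-16},$$
where $\varepsilon_0$ is a small and $C_0$ a large absolute constant.

Above the recovery threshold we will have $\alpha\le q$. For fixed $\varepsilon$ and polynomially bounded $m$, $n$ and $D/\eta$, Assumption 2 then allows $q$ up to $d^{1/3}$ divided by a power of $\log d$. The estimator is not given $s$ or any rank.

### 3.2 Statistical Error Analysis

For real $k>0$, let $\Sigma_k$ be the unique positive definite solution (Lemma 1) of
$$\Sigma=\eta^2I+\sum_{l=1}^m\Theta_l:\frac dk\Sigma, \tag{3}$$
and set $\mathcal R_k=\operatorname{tr}(\Sigma_k-\eta^2I)$. Define also the class
$$\mathcal E(A)=\{B:\ B_l^\top B_l\preceq\Theta_l\ \text{for all }l\}.$$

**Theorem 1 (Adaptive upper bound).** *Under Assumptions 1 and 2, Algorithm 1 runs in polynomial time and*
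$$\mathbb E\|\hat A-A\|_F^2\le(1+C\varepsilon)\,\mathcal R_{(1-4\varepsilon)n}+C\varepsilon\,\eta^2\frac{sd}{n}.$$
*The same bound holds when the true coefficient is any member of $\mathcal E(A)$, and when the true noise level is anywhere in $[0,\eta]$.*

**Theorem 2 (Lower bound).** *Under Assumptions 1 and 2, every estimator $\check A$, even one that knows all the $\Theta_l$, satisfies*
$$\sup_{B\in\mathcal E(A)}\mathbb E_B\|\check A-B\|_F^2\ge(1-3\varepsilon)\,\mathcal R_{(1+3\varepsilon)n}.$$

The *oracle* knows every $V_l$ and performs least squares over $\{B:\text{the rows of }B_l\text{ lie in }V_l\}$. Let $\mathcal O_n$ be its risk with $n$ samples, taken to be infinite if its solution is not almost surely unique.

**Corollary 1 (Oracle property).** *Let $A$ have exactly $s\ge1$ nonzero slices, and let Assumptions 1 and 2 hold at $n$ and at $n^+=\lceil(1+9\varepsilon)n\rceil$. With $n^+$ samples,*
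$$\mathbb E\|\hat A-A\|_F^2\le(1+C\varepsilon)\,\mathcal O_n.$$

The low-rank oracle of Anonymous (2025) also knows the column spaces, so its risk does not grow with $d$. By Theorem 2 it cannot be matched uniformly over $\mathcal E(A)$. Indeed, $\mathcal R_k\ge\eta^2dr/(2k)$ once all nonzero singular values of the slices exceed $\eta\sqrt{d/k}$.

We next locate the sample size at which recovery becomes possible. For $A\ne0$ define
$$\psi=\max_{\{0\}\ne W\subseteq\mathbb R^q}\frac{\sum_l\dim(V_l\cap W)}{\dim W},$$
where $W$ ranges over subspaces. Always $\psi\ge\max(1,r/q)$, with equality for rank-one slices in general position.

**Corollary 2 (Sharp threshold).** *Let $A$ have exactly $s\ge1$ nonzero slices, and suppose Assumptions 1 and 2 hold.*

*(a) If $n\ge(1+6\varepsilon)d\psi$, then $\mathbb E\|\hat A-A\|_F^2\le\chi\eta^2$, where $\chi<\infty$ depends only on $\varepsilon$ and the subspaces $V_l\subseteq\mathbb R^q$.*

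*(b) If $n\le(1-4\varepsilon)d\psi$, then the minimax risk over $\mathcal E(A)$ is at least $\varepsilon\psi\sigma^2/2$, where $\sigma$ is the least nonzero singular value of the slices.*

The bound in (b) does not decrease with the noise. The constant $\chi$ is large when the row spaces are close to a denser configuration. It can be made explicit: if an invertible $M$ satisfies $\sum_lP_{MV_l}\preceq\psi I$, then for $k>d\psi$,
$$\mathcal R_k\le\eta^2q\left(\frac{\operatorname{cond}(M)^2}{1-d\psi/k}-1\right). \tag{4}$$
When $\sum_lP_{V_l}=(r/q)I$, the right side is $\eta^2dr/(k-dr/q)$.

Our last result concerns convex regularizers. Let $q\ge2$ divide $m$, and let $j(l)$ take each value in $\{1,\dots,q\}$ equally often. Put
$$v_l=\frac{\mathbf 1}{\sqrt q}+\frac{\varepsilon}{8\sqrt{mq}}\,e_{j(l)}.$$
Let $\mathcal T$ be the set of tensors with slices $u_lv_l^\top O$, where the $u_l\in\mathbb R^d$ are unit vectors and $O$ is one $q\times q$ orthogonal matrix. Every member has $\psi=m/q$.

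**Theorem 3 (Convex regularizers save no samples).** *Let $0<\varepsilon<1$, and let $X$ be as in Assumption 1. For every convex $f:\mathbb R^{p\times q}\to\mathbb R$ there is $A\in\mathcal T$ such that, for each $n\le(1-\varepsilon)p$, the following holds with probability at least $1-Cme^{-c\varepsilon^2d}$. For every $Y$, every loss $L$ and every $\lambda\ge0$, if*
$$B\mapsto L(Y,XB)+\lambda f(B)$$
*has a minimizer, then it has one with $\|B-A\|_F>\varepsilon/(16\sqrt q)$.*

The regularizer may be designed for $\mathcal T$, the loss and $\lambda$ may depend on the data, and the noise may be zero. In contrast, under Assumptions 1 and 2, Theorem 1 and (4) give
$$\sup_{A\in\mathcal T}\mathbb E\|\hat A-A\|_F^2\le Cmq^3\varepsilon^{-3}\eta^2\qquad\text{for }n\ge(1+6\varepsilon)p/q.$$
Here $M$ is the inverse of the matrix whose columns are the $q$ distinct vectors $O^\top v_l$. Its condition number is at most $9q\sqrt m/\varepsilon$.

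## 4 OPTIMIZATION ALGORITHM

With a large absolute constant $C_1$, set
$$n_1=\lceil(1-3\varepsilon)n\rceil,\qquad n_2=\lceil\varepsilon n\rceil,\qquad\gamma=d/n_1,$$
$$T=\lceil16\ell/\varepsilon\rceil,\qquad h=\lfloor\varepsilon n/(T+1)\rfloor,\qquad\delta=C_1\varepsilon^{-2}\sqrt{q\ell^3/d}.$$
The first $n_1+n_2$ samples form the *main sample*. From the rest, take $T+1$ disjoint batches of size $h$.

**Algorithm 1 (Debiased reweighted ridge regression).** Start from $\hat A^{(0)}=0$ and $\hat S_0=2(\eta^2+D^2)I$. For $t=0,\dots,T$, take a new batch $(X',Y')$ and do the following.

1. Compute $Z=Y'-X'\hat A^{(t)}$, $\ \tilde A=\hat A^{(t)}+X'^\top Z/h$ and $\tilde\Theta_l=\tilde A_l^\top\tilde A_l-dZ^\top Z/h^2$.
2. Set $\hat\Theta_l=\hat S_t^{1/2}\big(\hat S_t^{-1/2}\tilde\Theta_l\hat S_t^{-1/2}-\tfrac14\delta\gamma I\big)_+\hat S_t^{1/2}$.
3. On the main sample, compute $\hat A^{(t+1)}=\operatorname{Ridge}(\hat\Theta,\ \eta^2I+\tfrac\varepsilon8\hat S_t)$.
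4. Set $\hat S_{t+1}=\tfrac12\big[(1+\tfrac\varepsilon4)\hat S_t+\eta^2I+\sum_l\hat\Theta_l:\gamma\hat S_t\big]$.

Output the projection $\hat A$ of $\hat A^{(T+1)}$ onto $\{B:\|B\|_F\le D\}$.

Each round needs one linear solve of dimension at most $pq$ and $O(m)$ eigendecompositions of size $q$. The matrix $\hat S_t$ bounds the current error in each response direction. Steps 1 and 2 estimate the Gram matrices to a precision relative to that error, so the precision improves from round to round. The main sample is reused in every round, which is what preserves the leading constant.

## 5 CONCLUSIONS AND FUTURE DIRECTIONS

For Gaussian designs with tall slices, the oracle property holds with sharp constants down to the oracle's own sample size, and it needs no minimum signal. No fixed convex regularizer has this property.

The results are theoretical, and the constants and powers of $\varepsilon$ are not optimized. They concern Algorithm 1 and make no claim about SCAD or MCP. They do not cover correlated designs, response dimensions beyond about $d^{1/3}$, or element-wise sparsity. Extending them to the first two settings is the natural next step.

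---

# Supplementary Materials

## A Background

**Parallel sums.** We have (Anderson and Duffin, 1969)
$$w^\top(P:S)w=\min_{w_1+w_2=w}\big(w_1^\top Pw_1+w_2^\top Sw_2\big).$$
So the parallel sum is monotone, associative and jointly homogeneous. It commutes with invertible congruences and is dominated by both arguments. For $g>0$ put
$$F_g(S)=\eta^2I+\sum_l\Theta_l:gS.$$
This map is monotone, and $F_g(\tau S)\preceq\tau F_g(S)-(\tau-1)\eta^2I$ for $\tau\ge1$.

**Lemma 1.** *If $S,S'\succ0$, $S\preceq F_g(S)$ and $F_g(S')\preceq S'$, then $S\preceq S'$. Equation (3) has a unique positive definite solution. The risk $\mathcal R_k$ is nonincreasing in $k$ and nondecreasing in $\eta$ and in each $\Theta_l$.*

*Proof.* Let $\tau$ be minimal with $S\preceq\tau S'$. If $\tau>1$, then $S\preceq F_g(\tau S')\preceq\tau S'-(\tau-1)\eta^2I$, contradicting minimality. The iterates of $F_g$ from $\eta^2I$ increase and are bounded by $\eta^2I+\sum_l\Theta_l$, so they converge to a fixed point. Uniqueness and monotonicity follow from the comparison and from $\mathcal R_k=\sum_l\operatorname{tr}(\Theta_l:\frac dk\Sigma_k)$. ∎

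**Posterior covariances.** Fix a set $\mathcal I$ of $s$ indices containing all nonzero slices. The operators below act on $\mathbb R^{sd\times q}=\mathbb R^{sd}\otimes\mathbb R^q$, the slices in $\mathcal I$. Sample $i$ defines the map $H_i:B\mapsto B^\top x_i$, and $\mathbb EH_i^\top H_i=I$. The partial trace $\operatorname{pt}\mathcal C$ is the symmetric $q\times q$ matrix with
$$w^\top(\operatorname{pt}\mathcal C)w=\sum_j\langle e_jw^\top,\mathcal C(e_jw^\top)\rangle.$$

Give the rows of slice $l$ independent $N(0,C_l)$ priors, and let the noise have covariance $\Psi\succ0$. The prior covariance is $\mathcal C_0=\bigoplus_lI_d\otimes C_l$, and the posterior covariance is
$$\mathcal C=(\mathcal C_0^{-1}+\mathcal M)^{-1},\qquad\mathcal M=\sum_iH_i^\top\Psi^{-1}H_i.$$
This extends continuously to singular $C_l$. It satisfies $\mathcal C\preceq\mathcal C_0$ and is nondecreasing in $C_l$ and $\Psi$. The estimator (2) is the posterior mean for $C_l=\hat\Theta_l/d$ and $\Psi=\hat\Psi$. These objects transform covariantly under an invertible change of response coordinates. To *whiten by $S$* means to choose coordinates in which $S=I$.

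**Concentration.** We use three standard facts.

- **(G1)** Take $k$ i.i.d. centered Gaussian vectors in $\mathbb R^j$ with covariance $O(1)$, and let $u\ge j$. With probability at least $1-2e^{-u}$, the sum of their outer products is within $C(\sqrt{ku}+u)$ of its mean in spectral norm (Vershynin, 2018).
- **(G2)** If $z\sim N(0,V)$, then $\big|\|z\|^2-\operatorname{tr}V\big|\le2\sqrt{u\|V\|\operatorname{tr}V}+2u\|V\|$ with probability at least $1-2e^{-u}$.
- **(G3)** For independent $N\times N$ matrices $Z_i\succeq0$,
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_i(\mathbb EZ_i-Z_i)\Big)\ge x\Big)\le N\exp\Big(-\frac{x^2}{2\|\sum_i\mathbb EZ_i^2\|}\Big).$$
This is the master bound of Tropp (2012) combined with $e^{-y}\le1-y+y^2/2$ for $y\ge0$.

Call an event *likely* if it fails with probability at most $Ce^{-20\ell}$. Put $\xi=\varepsilon\alpha/(q+\alpha)$. With $C_0$ large compared with $C_1$, Assumption 2 gives
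$$\delta\le\frac{c\,\varepsilon^6}{\ell(q+\alpha)},\qquad\delta\alpha\le c\,\varepsilon^5\xi/\ell,\qquad e^{-C\ell}\le\xi\le\varepsilon, \tag{5}$$
with $c$ as small as we like.

The next lemma uses the leave-one-out method of Silverstein and Bai (1995). Its error is multiplicative, so ill-conditioning costs only logarithms.

**Lemma 2.** *Let $\mathcal C$ be the posterior covariance from $k\le n$ samples, and put $\bar S=\Psi+\mathbb E\operatorname{pt}\mathcal C$. Suppose that $\Psi\succeq e^{-3\ell}\bar S$ and that $C_l\preceq\kappa\bar S/k$ for all $l$, where $\kappa\ge1$. If $\zeta=C\kappa^2\sqrt{q^3\ell/k}\le1/2$, then*
$$(1-\zeta)\,d\sum_lC_l:\frac{\bar S}k\ \preceq\ \mathbb E\operatorname{pt}\mathcal C\ \preceq\ (1+\zeta)\,d\sum_lC_l:\frac{\bar S}k.$$
*Moreover, it is likely that $\operatorname{pt}\mathcal C\preceq\mathbb E\operatorname{pt}\mathcal C+\zeta\bar S$.*

*Proof.* By continuity, and after adjusting constants, we may assume $C_l\succ0$. Whiten by $\bar S$. Let $\mathcal C_i$ omit sample $i$, and put $K_i=\Psi+H_i\mathcal C_iH_i^\top$. The Woodbury identity gives
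$$\mathcal C=\mathcal C_i-\mathcal C_iH_i^\top K_i^{-1}H_i\mathcal C_i,\qquad\Psi^{-1}H_i\mathcal C=K_i^{-1}H_i\mathcal C_i. \tag{6}$$

Thus $\mathcal C_i-\mathcal C$ is positive semidefinite, with rank at most $q$ and norm at most $\kappa/k$. For a unit vector $w$, changing or deleting one sample therefore changes $w^\top(\operatorname{pt}\mathcal C)w$ by at most $q\kappa/k$. By the bounded differences inequality and a net over $w$, it is likely that
$$\|\operatorname{pt}\mathcal C-\mathbb E\operatorname{pt}\mathcal C\|\le\theta:=C\kappa\sqrt{q^3\ell/k}.$$
This proves the last claim.

Given $\mathcal C_1$, the variable $w^\top H_1\mathcal C_1H_1^\top w$ is the squared norm of a Gaussian vector. Its covariance has trace $w^\top(\operatorname{pt}\mathcal C_1)w$ and norm at most $\kappa/k$. By (G2) and a net, it is likely that $\|K_1-I\|\le C\theta$. Since always $\|K_1^{-1}\|\le e^{3\ell}$, we obtain $\mathbb E\|K_1^{-1}-I\|^2\le C\theta^2$.

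Put $\mathcal Q=\mathbb E[H_1^\top K_1^{-1}H_1\mid\mathcal C_1]$. We have $\mathbb E\|H_1B\|^4\le3\|B\|_F^4$, so Cauchy–Schwarz gives $\mathbb E\|\mathcal Q-I\|\le C\theta$. Take expectations in $(\mathcal C_0^{-1}+\mathcal M)\mathcal C=I$ and use (6):
$$(\mathcal C_0^{-1}+kI)\,\mathbb E\mathcal C-I=k\,\mathbb E[(I-\mathcal Q)\mathcal C_1]-k\,\mathbb E[\mathcal C_1\mathcal Q\mathcal C_1].$$
The right side has norm at most $C\kappa\theta+C\kappa^2/k\le\zeta$. So all eigenvalues of $(\mathcal C_0^{-1}+kI)\,\mathbb E\mathcal C$ lie in $[1-\zeta,1+\zeta]$. Equivalently, $\mathbb E\mathcal C$ lies between $(1\pm\zeta)(\mathcal C_0^{-1}+kI)^{-1}$. Now take partial traces. ∎

## B Proof of Theorem 1

We use only that the noise level is at most $\eta$. Say that $\hat\Theta$ is *accurate for $S$* if $\hat\Theta_l=0$ for $l\notin\mathcal I$ and, for all $l$,
$$\hat\Theta_l\succeq0,\qquad\pm(\hat\Theta_l-\Theta_l)\preceq\delta(\Theta_l+\gamma S).$$

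**Lemma 3.** *Fix $S\succeq\eta^2I$ and condition on all data used before round $t$. Suppose that $N=A-\hat A^{(t)}$ satisfies $N^\top N\preceq6S$, and that $S/2\preceq\hat S_t\preceq2S$. Then it is likely that Steps 1 and 2 return a $\hat\Theta$ that is accurate for $S$.*

*Proof.* Whiten by $S$ and put $u=C(q+\ell)$, so that $u\le\min(h,d)$. The rows of $Z=X'N+E'$ have covariance at most $7I$, so $\|Z\|\le C\sqrt h$ is likely.

Let $U\in\mathbb R^{p\times q}$ have orthonormal columns whose span contains the columns of $N$. Take an independent standard Gaussian $G'\in\mathbb R^{h\times q}$ and set $G=X'(I-UU^\top)+G'U^\top$. Then $G$ is standard Gaussian and independent of $Z$, and
$$\Xi:=\tilde A-A=\frac{G^\top Z}h+U\Big[\frac{(X'U-G')^\top Z}h-U^\top N\Big].$$
The bracket is a centered sample cross-covariance in dimension $q$. By (G1), its norm is likely to be at most $C\sqrt{u/h}$.

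Given $Z$, block $l$ of $G^\top Z$ has the law of $\Gamma(Z^\top Z)^{1/2}$, with $\Gamma$ a standard Gaussian $d\times q$ matrix. Let $P_l$ project onto the column space of $A_l$, which has dimension at most $q$. By (G1) and a union bound over $l\le m$, it is likely that
$$\|P_l\Xi_l\|\le C\sqrt{u/h},\qquad\|\Xi_l^\top\Xi_l-dZ^\top Z/h^2\|\le C\sqrt{du}/h.$$
Since $h\gamma\ge c\varepsilon^2d/\ell$, every unit vector $w$ then satisfies
$$|w^\top(\tilde\Theta_l-\Theta_l)w|\le C\sqrt{u/h}\,\|A_lw\|+C\sqrt{du}/h\le\tfrac\delta8\,(w^\top\Theta_lw+\gamma),$$
provided $C_1$ is large.

Return to the original coordinates. We have $\tilde\Theta_l\succeq-\frac14\delta\gamma\hat S_t$, so Step 2 changes $\tilde\Theta_l$ by a matrix between $\pm\frac14\delta\gamma\hat S_t$, hence between $\pm\frac12\delta\gamma S$. If $A_l=0$, then also $\tilde\Theta_l\preceq\frac14\delta\gamma\hat S_t$, so $\hat\Theta_l=0$. ∎

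The next lemma holds uniformly over the weights. This is what permits reuse of the main sample.

**Lemma 4.** *Fix $S\succ0$ with $F_\gamma(S)\preceq(1-\varepsilon/4)S$. There is a random matrix $Q\succeq0$ with*
$$\mathbb EQ\preceq(1+3\varepsilon)\sum_l\Theta_l:\gamma S+\xi S$$
*for which the following is likely. First, $Q\preceq2S$. Second, for every $\hat\Theta$ that is accurate for $S$ and every $\hat\Psi$ with $\frac\varepsilon{16}S\preceq\hat\Psi-\eta^2I\preceq\frac\varepsilon4S$, the error $N=\operatorname{Ridge}(\hat\Theta,\hat\Psi)-A$ on the main sample satisfies*
$$N^\top N\preceq(1+C\varepsilon)Q+C\xi S.$$

*Proof.* Only slices in $\mathcal I$ are involved. Whiten by $S$. Let $\Psi$ be the whitened form of $\eta^2I+\frac\varepsilon4S$, and put $M=\sum_l\Theta_l:\gamma I$. Then $\Psi\succeq\frac\varepsilon4I$ and $\Psi+M\preceq I$.

Put $\bar\Theta_l=\Theta_l+\delta(\Theta_l+\gamma I)$. From $\bar\Theta_l+\gamma I=(1+\delta)(\Theta_l+\gamma I)$ and $\gamma s\le2\alpha$ we get
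$$\sum_{l\in\mathcal I}\bar\Theta_l:\gamma I\preceq M+2\delta\alpha I.$$

*Step 1: a covariance with artificial curvature.* Let $\lambda=1000\ell$ and $b=\varepsilon^2/\lambda$. Let $\mathcal C$ be the posterior covariance from the first $n_1$ samples, with noise covariance $\Psi$ and
$$C_l^{-1}=d\bar\Theta_l^{-1}+bn_1I.$$
Set $Q=\operatorname{pt}\mathcal C$ and $\bar S=\Psi+\mathbb EQ$. Then $\frac\varepsilon4I\preceq\bar S\preceq(1+2\alpha/b)I$. So Lemma 2 applies with $\kappa=4/(\varepsilon b)$, and Assumption 2 gives $\zeta+4\delta\alpha\le\varepsilon^2/8$.

With $\tau=\max(1,\|\bar S\|)$, Lemma 2 yields
$$\mathbb EQ\preceq(1+\zeta)\,\tau\,(M+2\delta\alpha I).$$
Hence
$$\bar S\preceq\Psi+\tau(I-\Psi)+\tfrac{\tau\varepsilon^2}8I\preceq\Big(\tau-\tfrac{(\tau-1)\varepsilon}4+\tfrac{\tau\varepsilon^2}8\Big)I.$$
This forces $\tau\le1+\varepsilon$. The bound on $\mathbb EQ$ follows, and $Q\preceq2I$ is likely by Lemma 2.

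*Step 2: the next $n_2$ samples supply the artificial curvature.* Condition on the first $n_1$ samples, with $Q\preceq2I$. Put
$$\mathcal F=(\lambda\mathcal C^{-1}+n_2I)^{-1},\qquad Z_i=\mathcal F^{1/2}H_i^\top H_i\mathcal F^{1/2}\quad(n_1<i\le n_1+n_2).$$
For independent standard Gaussian vectors $x,x'$, Wick's formula and Cauchy–Schwarz give
$$\mathbb E\|\mathcal F^{1/2}(xx^\top B)\|_F^2\le\|\mathcal F^{1/2}B\|_F^2+2\,\mathbb E\|\mathcal F^{1/2}(xx'^\top B)\|_F^2\le\big(\|\mathcal F\|+2\|\operatorname{pt}\mathcal F\|\big)\|B\|_F^2.$$
Now $\mathcal F\preceq\mathcal C/\lambda$ and $\|\mathcal C\|\le1/(bn_1)\le1$. Therefore $\mathbb EZ_i^2\preceq5\mathcal F/\lambda$, and $\|\sum_i\mathbb EZ_i^2\|\le5/\lambda$.

By (G3), it is likely that $\sum_i(\mathbb EZ_i-Z_i)\preceq I/2$, that is,
$$n_2I\preceq2\sum_{i>n_1}H_i^\top H_i+\lambda\mathcal C^{-1}.$$
Multiply by $bn_1/n_2\le\varepsilon/\lambda$ and use $\Psi\preceq I$:
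$$bn_1I\preceq\sum_{i>n_1}H_i^\top\Psi^{-1}H_i+\varepsilon\mathcal C^{-1}.$$
So the posterior precision from the whole main sample, with priors $\bar\Theta_l/d$ and noise $\Psi$, is at least $(1-\varepsilon)\mathcal C^{-1}$.

Let $\hat{\mathcal C}_0,\hat{\mathcal M},\hat{\mathcal C}$ be the operators belonging to $(\hat\Theta,\hat\Psi)$ on the main sample. Since $\hat\Theta_l\preceq\bar\Theta_l$ and $\hat\Psi\preceq\Psi$, monotonicity gives, for all permitted weights at once,
$$\hat{\mathcal C}\preceq\mathcal C/(1-\varepsilon). \tag{7}$$
The usual bound on the norm of a Gaussian matrix also makes $\|\hat{\mathcal M}\|\le Cn(1+\alpha)/\varepsilon$ likely, for all $\hat\Psi$ at once.

*Step 3: the error for fixed weights.* Rotating the rows of $A_l$ and counter-rotating $X_l$ changes neither the law of $X$ nor $N^\top N$ nor $Q$. So the probability of the claimed event depends on $A$ only through the $\Theta_l$. We may therefore take
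$$A_l=G_lJ_l,\qquad J_l=(G_l^\top G_l)^{-1/2}\Theta_l^{1/2},$$
where the $G_l\in\mathbb R^{d\times q}$ are standard Gaussian and independent of each other and of $(X,E)$. By (G1), it is likely that
$$J_l^\top J_l\preceq(1+\delta)\Theta_l/d\quad\text{for all }l. \tag{8}$$

Condition on a design satisfying Steps 1 and 2. For now, treat the weights and the $J_l$ as deterministic parameters obeying (8). With $\mathcal J=I-\hat{\mathcal C}\hat{\mathcal M}$,
$$N=-\mathcal J\big((G_lJ_l)_l\big)+\hat{\mathcal C}(X^\top E\hat\Psi^{-1}) \tag{9}$$
is a centered Gaussian vector. We have
$$\mathcal J\hat{\mathcal C}_0\mathcal J^\top+\hat{\mathcal C}\hat{\mathcal M}\hat{\mathcal C}=\hat{\mathcal C},\qquad\mathcal J\mathcal J^\top\preceq2I+2\|\hat{\mathcal M}\|\hat{\mathcal C}.$$
By accuracy and (8), the covariance of $(G_lJ_l)_l$ is at most $(1+3\delta)\hat{\mathcal C}_0+2\delta I/n_1$. The covariance of the noise term in (9) is at most $\hat{\mathcal C}\hat{\mathcal M}\hat{\mathcal C}$. By (5) and (7), the covariance $\mathcal V$ of $N$ thus satisfies
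$$\mathcal V\preceq(1+C\varepsilon)\mathcal C+C\delta I/n.$$
In particular, $\operatorname{pt}\mathcal V\preceq(1+C\varepsilon)Q+\xi I$ and $\|\mathcal V\|\le C/(bn)$. By (G2), for a unit vector $w$ and with probability at least $1-2e^{-u}$,
$$\|Nw\|^2\le(1+C\varepsilon)\,w^\top Qw+2\xi+\frac{Cu}{\varepsilon bn}. \tag{10}$$

*Step 4: all weights at once.* The parameters $(\hat\Theta,\hat\Psi,J,w)$ range over a set of diameter $e^{C\ell}$ in dimension at most $4sq^2$. Write $\mathcal X=X\otimes I_q$. Then
$$\hat{\mathcal C}=\hat{\mathcal C}_0-\hat{\mathcal C}_0\mathcal X^\top(I\otimes\hat\Psi+\mathcal X\hat{\mathcal C}_0\mathcal X^\top)^{-1}\mathcal X\hat{\mathcal C}_0,$$
and this inverse has norm at most $16/\varepsilon$. So on the likely event that $X$, $E$ and the $G_l$ have norms at most $e^{C\ell}$, the vector $Nw$ is $e^{C\ell}$-Lipschitz in the parameters.

A net of size $\exp(Csq^2\ell)$ therefore controls $\|Nw\|^2$ to within $\xi$. Apply (10) on this net with $u=C'sq^2\ell$, where $C'$ is large. The last term of (10) becomes $C\alpha q^2\ell^2/(\varepsilon^3d)$, which is at most $\xi$ by Assumption 2. The bound now holds for all parameters simultaneously, including the actual $J_l$. ∎

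**Proof of Theorem 1.** Define a deterministic sequence by $S_0=\hat S_0$ and
$$S_{t+1}=\tfrac12\big[(1+\tfrac\varepsilon4)S_t+F_\gamma(S_t)\big].$$
Since $F_\gamma(S_0)\preceq S_0/2$, we have $S_1\preceq S_0$, and by monotonicity the sequence decreases. Hence, for every $t$,
$$\eta^2I\preceq F_\gamma(S_t)\preceq(1-\tfrac\varepsilon4)S_t,\qquad S_{t+1}\succeq S_t/2.$$

*Convergence of the deterministic sequence.* Let $\gamma'=(1+\varepsilon)\gamma$, and let $\Sigma'$ be the fixed point of $F_{\gamma'}$. Suppose $S_t\preceq\tau\Sigma'$ with $\tau\ge1+\varepsilon$. Then
$$F_\gamma(S_t)\preceq F_{\gamma'}\big(\tfrac\tau{1+\varepsilon}\Sigma'\big)\preceq\tfrac\tau{1+\varepsilon}\Sigma',$$
so $S_{t+1}\preceq(1-\varepsilon/8)\tau\Sigma'$. As $S_0\preceq e^{2\ell}\Sigma'$, it follows that $S_T\preceq(1+\varepsilon)\Sigma'$. Write $\mathcal R=\mathcal R_{(1-4\varepsilon)n}$. Since $d/\gamma'\ge(1-4\varepsilon)n$,
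$$\sum_l\operatorname{tr}(\Theta_l:\gamma S_T)\le\mathcal R,\qquad\operatorname{tr}S_T\le2(\mathcal R+q\eta^2). \tag{11}$$

*The algorithm tracks this sequence.* Apply Lemma 4 to each of $S_0,\dots,S_T$. With $N_t=\hat A^{(t)}-A$ and $\omega_t=Ct\delta\alpha$, we claim that
$$N_t^\top N_t\preceq6S_t,\qquad e^{-\omega_t}S_t\preceq\hat S_t\preceq e^{\omega_t}S_t.$$
By (5), $\omega_t\le\log2$ for all $t\le T+1$. The claim holds at $t=0$.

Suppose it holds at $t$. By Lemma 3, it is likely that $\hat\Theta$ is accurate for $S_t$. The matrix $\hat\Psi$ in Step 3 is permitted in Lemma 4, which gives $N_{t+1}^\top N_{t+1}\preceq3S_t\preceq6S_{t+1}$.

Let $\Phi$ be the map in Step 4. It is monotone and satisfies $\Phi(\tau S)\preceq\tau\Phi(S)$ for $\tau\ge1$. So $\hat S_{t+1}=\Phi(\hat S_t)$ lies between $e^{\pm\omega_t}\Phi(S_t)$. Accuracy and the definition of the parallel sum give
$$\pm(\hat\Theta_l:\gamma S_t-\Theta_l:\gamma S_t)\preceq2\delta\gamma S_t\qquad(l\in\mathcal I).$$
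Hence $\Phi(S_t)$ lies between $(1\pm C\delta\alpha)S_{t+1}$. This proves the claim at $t+1$.

*The risk.* All the events used hold together except with probability $C(T+1)e^{-20\ell}\le e^{-10\ell}$. On failure, the squared error is at most $4D^2$. On success, the final projection cannot increase the error. Taking traces and expectations in Lemma 4 for $S_T$, and using (11),
$$\mathbb E\|\hat A-A\|_F^2\le(1+C\varepsilon)\mathcal R+C\xi(\mathcal R+q\eta^2)+4D^2e^{-10\ell}.$$
Finally $\xi\le\varepsilon$, $\xi q\le\varepsilon\alpha$ and $D^2e^{-10\ell}\le\varepsilon\alpha\eta^2$. The statement for other members of $\mathcal E(A)$ follows from the monotonicity in Lemma 1. ∎

## C Proof of Theorem 2

We follow Pinsker's method. Give the rows of $B_l$ independent $N(0,(1-\varepsilon)\Theta_l/d)$ priors. The Bayes risk is the expected trace of the posterior covariance.

For $S\succ0$, let $\mathcal C(S)$ be the posterior covariance under the smaller priors
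$$C_l=\frac{(1-\varepsilon)\Theta_l}d:\frac S{\varepsilon n}.$$
By monotonicity, the Bayes risk is at least $\mathbb E\operatorname{tr}\mathcal C(S)$.

The map $S\mapsto\eta^2I+\mathbb E\operatorname{pt}\mathcal C(S)$ is continuous and preserves $\{\eta^2I\preceq S\preceq(\eta^2+D^2)I\}$. By Brouwer's theorem it has a fixed point $S$. For this choice, Lemma 2 applies with $\bar S=S$, $\kappa=1/\varepsilon$ and $\zeta\le\varepsilon$. With $\rho=(1-\varepsilon)^2$, it gives
$$S-\eta^2I\succeq(1-\varepsilon)\sum_l\big((1-\varepsilon)\Theta_l\big):\frac{dS}{(1+\varepsilon)n}\succeq\rho\sum_l\Theta_l:\frac{dS}n.$$
Thus $S/\rho\succeq F_{\rho d/n}(S/\rho)$, and Lemma 1 gives $S\succeq\rho\,\Sigma_{n/\rho}$. Substituting this back and taking traces, the Bayes risk is at least
$$\rho\,\mathcal R_{n/\rho}\ge(1-2\varepsilon)\,\mathcal R_{(1+3\varepsilon)n}.$$

It remains to restrict the prior to $\mathcal E(A)$. This set is compact and convex, so we may assume that $\check A$ takes values in it. By (G1), the prior leaves it with probability at most $2se^{-c\varepsilon^2d}$. By Cauchy–Schwarz, that event contributes at most $C\sqrt s\,e^{-c\varepsilon^2d}\|A\|_F^2$ to the average risk of $\check A$. On the other hand,
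$$\mathcal R_{(1+3\varepsilon)n}\ge\sum_l\operatorname{tr}\Big(\Theta_l:\frac{d\eta^2}{2n}I\Big)\ge e^{-3\ell}\|A\|_F^2.$$
By Assumption 2, the contribution is at most $\varepsilon\mathcal R_{(1+3\varepsilon)n}$. ∎

## D Proofs of Corollaries 1 and 2

**Proof of Corollary 1.** The slices of every $B\in\mathcal E(A)$ have row spaces inside the $V_l$. So the oracle has constant risk $\mathcal O_n$ on $\mathcal E(A)$, and Theorem 2 gives $\mathcal O_n\ge(1-3\varepsilon)\mathcal R_{(1+3\varepsilon)n}$.

The oracle's normal matrix has dimension $dr$ and mean $nI$. Jensen's inequality therefore gives $\mathcal O_n\ge\eta^2dr/n\ge\eta^2sd/n$. Now apply Theorem 1 at $n^+$, using $(1-4\varepsilon)n^+\ge(1+3\varepsilon)n$. ∎

**Proof of Corollary 2.** Write $g=d/k$ and $\Sigma=\Sigma_k$.

(a) Suppose $g\psi<1$. We claim that $\|\Sigma\|/\eta^2$ is bounded over all $\eta>0$ and all $\Theta_l$ with ranges $V_l$. Otherwise, divide (3) by $\|\Sigma\|$ and pass to a subsequential limit. This gives
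$$S=\sum_lT_l,\qquad\|S\|=1,\qquad0\preceq T_l\preceq gS,\qquad\operatorname{range}T_l\subseteq V_l.$$
Let $W=\operatorname{range}S$. Then $\operatorname{range}T_l\subseteq V_l\cap W$, and so
$$\dim W=\sum_l\operatorname{tr}(S^\dagger T_l)\le g\sum_l\dim(V_l\cap W)\le g\psi\dim W,$$
a contradiction. Take $k=(1+\varepsilon)d\psi\le(1-4\varepsilon)n$ and apply Theorem 1, noting that $\alpha\le q$.

To prove (4), put $\tau=\|M\Sigma M^\top\|$. Conjugating (3) by $M$ gives
$$M\Sigma M^\top\preceq\eta^2\|M\|^2I+g\tau\sum_lP_{MV_l}.$$
So $\tau\le\eta^2\|M\|^2/(1-g\psi)$. Conclude with $\|\Sigma\|\le\tau\|M^{-1}\|^2$ and $\mathcal R_k\le q(\|\Sigma\|-\eta^2)$.

(b) Let $W$ attain $\psi$, and put $T_l=(\sigma^2P_{V_l\cap W}):g\Sigma$. Then $\sum_lT_l\preceq\Sigma$, and the sum has rank at most $\dim W$. Hence $\sum_l\operatorname{tr}(\Sigma^{-1}T_l)\le\dim W$.

Each $\Sigma^{-1/2}T_l\Sigma^{-1/2}$ has $\dim(V_l\cap W)$ nonzero eigenvalues, all at least $(\|\Sigma\|/\sigma^2+1/g)^{-1}$. It follows that $\|\Sigma\|\ge\sigma^2(\psi-k/d)$, and so $\mathcal R_k\ge\sigma^2(\psi-k/d)-\eta^2$. Since $\mathcal R_k$ is nondecreasing in $\eta$, the last term can be dropped. Apply Theorem 2, using $(1+3\varepsilon)n\le(1-\varepsilon)d\psi$. ∎

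## E Proof of Theorem 3

Let $\mathcal K=\operatorname{conv}\mathcal T$, $w=\mathbf 1/\sqrt q$ and $\beta=\varepsilon/16$.

*The convex hull.* By bilinearity, $\mathcal K$ contains every tensor with slices $u_lv_l^\top M$, where $\|u_l\|\le1$ and $\|M\|\le1$. Take $M=wz^\top$ with $\|z\|=1$, and note that $v_l^\top w\ge1$. It follows that $\mathcal K$ contains $uz^\top$ whenever every block of $u\in\mathbb R^p$ has norm at most one. In particular, $\mathcal K$ contains the unit nuclear-norm ball.

*Choice of $A$.* The function $\bar f(B)=\min_{\|\Delta\|_*\le\beta}f(B+\Delta)$ is continuous. Let $A$ maximize it over the compact set $\mathcal T$, and let $\mathcal S=\{B:f(B)\le\bar f(A)\}$.

The set $\mathcal S$ is closed and convex, and every point of $\mathcal T$ is within nuclear distance $\beta$ of it. So $\mathcal K\subseteq\mathcal S+\beta\mathcal K$. Comparing support functions gives
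$$(1-\beta)\mathcal K\subseteq\mathcal S. \tag{12}$$

*Projection onto the row space of the design.* Write $A=uz^\top+\Delta_0$, where $z$ and the blocks $u_l$ are unit vectors and $\|\Delta_0\|_*=\varepsilon/8$. Let $P$ project onto the row space of $X$, which is uniformly distributed.

By symmetry among the blocks, $\mathbb E\|(Pu)_l\|^2=n/p\le1-\varepsilon$. As a function of the random rotation that defines $P$, the norm $\|(Pu)_l\|$ is $2\sqrt m$-Lipschitz. By concentration on the special orthogonal group (Vershynin, 2018), with probability at least $1-Cme^{-c\varepsilon^2d}$,
$$\max_l\|(Pu)_l\|\le1-\varepsilon/4.$$

*Conclusion.* Work on this event, and let $B$ be a minimizer. Since $\|\cdot\|_F\ge\|\cdot\|_*/\sqrt q$, we are done if $\|B-A\|_*>\beta$. Otherwise,
$$PB=(Pu)z^\top+P\Delta_0+P(B-A)\in\Big(1-\frac\varepsilon4+\frac\varepsilon8+\frac\varepsilon{16}\Big)\mathcal K=(1-\beta)\mathcal K.$$
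By (12), $f(PB)\le\bar f(A)\le f(B)$. Also $XPB=XB$, so $PB$ is a minimizer too. Finally, as $m\ge2$,
$$\|PB-A\|_*\ge\|Pu-u\|-\frac\varepsilon8-\beta\ge\frac{\sqrt m\,\varepsilon}4-\frac{3\varepsilon}{16}>\beta.\qquad∎$$
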